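\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{booktabs}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\newcommand{\SURE}{\mathit{SURE}}
\newcommand{\CV}{\mathit{CV}}
\newcommand{\R}{\mathbb R}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{From Cross-Validation to SURE:\\ A Short Proof by Proximal Fixed Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adusumilli, Kasy and Wilson (2026) showed that the prediction loss of a Ridge or Lasso estimator tuned by $n$-fold cross-validation (CV) is asymptotically distributed like the loss of a normal means estimator tuned by Stein's unbiased risk estimate (SURE). We give a short, self-contained proof of their theorem, for the same losses, penalties and tuning sets.

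The proof rests on two observations. (i) The full-sample estimator and all leave-one-out estimators are exact values of one proximal map, at points so close together that the map is affine between them. A single calculation then shows that CV converges to SURE for both penalties. (ii) By an envelope argument, all minimizers of SURE almost surely produce the same estimate. Compactness of the tuning set completes the proof, without any analysis of the local minima of SURE.
\end{abstract}

\section{Introduction}

\paragraph{Background}
A penalized estimator accepts some bias in return for lower variance, and the weight on the penalty decides how much. This weight is usually chosen by cross-validation (CV). In $n$-fold CV, each observation is predicted from a fit to the other $n-1$, and the weight with the smallest total prediction loss is selected. The selected weight is random, so the risk of the resulting estimator cannot be read off from results for a fixed penalty.

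\paragraph{Main result}
\citet{akw}, henceforth AKW, determined this risk when the dimension is fixed and the true parameter is of order $1/\sqrt n$. For Ridge and Lasso penalties, the out-of-sample loss of the CV-tuned estimator has a limiting distribution. It is the distribution of the loss incurred by shrinking a single Gaussian vector, with the amount of shrinkage chosen to minimize the unbiased risk estimate (SURE) of \citet{stein}. Our contribution is a simpler proof of this theorem. It covers general smooth losses, any positive definite score variance and general penalty matrices. It allows the whole interval $[0,\infty]$ of Ridge weights and any finite grid of Lasso weights. None of the lemmas of AKW is assumed.

\paragraph{Key steps}
We keep the three-part plan of AKW and change the argument in each part.

First, the empirical loss is asymptotically quadratic. We get this from Taylor's theorem and a law of large numbers, without empirical process theory.

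Second, CV converges uniformly to SURE. This is the longest part of the original proof, which compares each leave-one-out estimator with a surrogate and bounds the resulting double differences separately for Ridge and Lasso. For Lasso it must show that all $n$ refits have the same signs. We instead write the first-order condition of every fit as a fixed-point equation for the same proximal map. That map is locally affine almost everywhere, so subtracting two such equations gives an exact formula for the effect of deleting an observation. There are no surrogates to introduce and no signs of refits to track.

Third, convergence of the criterion implies convergence of the tuned estimator. AKW prove that the minimum of SURE is well separated, using supermodularity for Ridge and the geometry of the solution path for Lasso. We differentiate the minimum value of SURE with respect to the data, which shows that tied minimizers give the same estimate. A subsequence argument needs nothing more.

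\paragraph{Literature}
The theorem is due to AKW, and theirs is the only earlier proof we know. The idea that leave-one-out CV equals in-sample loss plus a trace correction goes back to \citet{stone}. \citet{daehlen} make it precise for smooth estimating equations and derive limit distributions of tuned estimators under a fixed data distribution.

The proximal map is due to \citet{moreau}, and the fixed-point form of the first-order condition is standard in optimization \citep{parikh}. The closest precedent for our second step is \citet{wang}, who use this fixed-point equation to derive approximate leave-one-out formulas for nonsmooth penalties. \citet{wkm} prove deterministic guarantees for an approximation based on a proximal Newton step, and \citet{bellec} analyzes approximate leave-one-out for general strongly convex penalties under high-dimensional Gaussian designs. That the Lasso fit is locally affine almost everywhere, with a projection as its Jacobian, is known from \citet{zou} and \citet{tt}. We include a short proof.

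Our third step follows the idea of \citet{cox} that ties between global minimizers can be excluded by differentiating with respect to the data. We implement it with the envelope argument familiar from \citet{milgrom}. The final passage to the limit is a version of the argmin theorem \citep{kim}.

\paragraph{Roadmap}
Section~\ref{sec:setup} gives the definitions and assumptions. Section~\ref{sec:main} states the theorem, sketches the argument and lists four lemmas. Section~\ref{sec:conclusion} concludes. Appendices~\ref{app:prelim}--\ref{app:ties} prove the lemmas, and Appendix~\ref{app:risk} proves the theorem.

\section{Setup}
\label{sec:setup}

For each $n$ we observe i.i.d.\ draws $Z_n^1,\dots,Z_n^n$ from a distribution that may depend on $n$. A loss $l(\beta,z)$ is given, with $\beta\in\R^p$ and $p$ fixed, and we work with the local parameter $\theta=\sqrt n\,\beta$. Vectors carry the Euclidean norm, and matrices and tensors the operator norm. Quantities indexed by an observation $i$ also depend on $n$, which we suppress.

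\subsection{Definitions}

\begin{definition}[Loss]
Let $\ell_i(\theta)=l(\theta/\sqrt n,Z_n^i)$. The empirical, leave-one-out and expected losses are
\[
L_n=\sum_{i=1}^n\ell_i,\qquad L_n^{-i}=L_n-\ell_i,\qquad
\bar L_n(\theta,\theta_0)=E[L_n(\theta)-L_n(\theta_0)].
\]
\end{definition}

Thus $\bar L_n(\theta,\theta_0)$ is $n$ times the excess loss of $\theta$ on a new observation. The target $\theta_0$, the variance $\Sigma$, the penalty $\pi$ and the tuning set $\Lambda$ are specified in the assumptions below.

\begin{definition}[Penalized estimators]
For $\lambda<\infty$, let
\begin{align*}
\hat\theta_n^\lambda&=\argmin_\theta\,[L_n(\theta)+\lambda\pi(\theta)],&&\text{Full sample}\\
\hat\theta_n^{\lambda,-i}&=\argmin_\theta\,[L_n^{-i}(\theta)+\lambda\pi(\theta)],&&\text{Leave-one-out}\\
P_\lambda(x)&=\argmin_\theta\,[\tfrac12\|\theta-x\|^2+\lambda\pi(\theta)].&&\text{Proximal map}
\end{align*}
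For $\lambda=\infty$, every penalized minimizer is $0$. We write $D_\lambda(x)$ for the Jacobian of $P_\lambda$ at $x$, and set $D_\lambda(x)=I$ where the Jacobian does not exist.
\end{definition}

\begin{definition}[Estimators of risk]
\begin{align*}
\CV_n(\lambda)&=\sum_i\ell_i(\hat\theta_n^{\lambda,-i}),\\
\SURE(\lambda,x)&=\tfrac12\|x-P_\lambda(x)\|^2+\trace(D_\lambda(x)\Sigma)-\tfrac12\trace(\Sigma).
\end{align*}
\end{definition}

This is the SURE criterion of AKW, who express it through $g^\lambda(x)=P_\lambda(x)-x$.

\begin{definition}[Tuned estimators]
With $\hat\theta\sim N(\theta_0,\Sigma)$, let
\begin{align*}
\hat\theta_n^*&=\hat\theta_n^{\lambda_n^*},&\lambda_n^*&\in\argmin_{\lambda\in\Lambda}\CV_n(\lambda),\\
\hat\theta^*&=P_{\lambda^*}(\hat\theta),&\lambda^*&\in\argmin_{\lambda\in\Lambda}\SURE(\lambda,\hat\theta).
\end{align*}
\end{definition}

Ties may be broken by any measurable rule. We will see that the finite-sample minimizers exist with probability tending to one. Otherwise they may be defined arbitrarily.

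\subsection{Assumptions}

\begin{assumption}[Sequence of experiments]
\label{as:sequence}
For every $n$, the same vector $\theta_0$ minimizes $E[\ell_i(\theta)]$, and $\Var(\sqrt n\,\nabla\ell_i(\theta_0))$ is the same positive definite matrix $\Sigma$.
\end{assumption}

\begin{assumption}[Normalization]
\label{as:normal}
The limit $\bar L(\theta,\theta_0)=\lim_n\bar L_n(\theta,\theta_0)$ exists for every $\theta$, and its Hessian at $\theta=\theta_0$ is $I$.
\end{assumption}

\begin{assumption}[Penalty and tuning set]
\label{as:penalty}
One of the following holds.
\begin{enumerate}
\item \textbf{Ridge:} $\pi(\theta)=\frac12\theta^\top A^{-1}\theta$ with $A$ positive definite, and $\Lambda=[0,\infty]$.
\item \textbf{Lasso:} $\pi(\theta)=\|A^{-1}\theta\|_1$ with $A$ invertible, and $\Lambda\subset[0,\infty)$ is finite.
\end{enumerate}
\end{assumption}

In both cases $\Lambda$ is compact, where $[0,\infty]$ is identified with $[0,1]$ through $\lambda/(1+\lambda)$.

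\begin{assumption}[Regularity]
\label{as:regular}
There are constants $\mu>0$ and $M<\infty$, and random variables $B_i=B_n(Z_n^i)$ and $C_i=C_n(Z_n^i)$, such that:
\begin{enumerate}
\item $L_n$ is $\mu$-strongly convex with probability tending to one.
\item $\sqrt n\,\nabla\ell_i$ is $B_i$-Lipschitz, $E[B_i^2]\le M$, and $E\|\sqrt n\,\nabla\ell_i(\theta_0)\|^4\le M$.
\item $n\nabla^2\ell_i$ is $C_i$-Lipschitz, $E[C_i^2]\le M$, and $\frac1n\sum_i\|n\nabla^2\ell_i(\theta_0)\|^2=O_p(1)$.
\item $E\sup_\theta\|n^2\nabla^4\ell_i(\theta)\|^4\le M$.
\end{enumerate}
\end{assumption}

These are Assumptions 1, 2, 3 and 5 of AKW. We do not need their Assumption~4, nor the smoothness requirement that they attach to item~1. We have made two of their conventions explicit. The parameter space is $\R^p$, since their minimizations are unconstrained. The bound on $E[B_i^2]$ is uniform in $n$. They state this bound without a supremum over $n$, but use it uniformly in Step~1 of the proof of their Lemma~4.\footnote{The theorem would be false if $E[B_i^2]$ were merely finite for each $n$. Take $l(\beta,z)=\frac12w\beta^2-y\beta$. Let $Y$ be a random sign, and let $W=\frac12(1+n^2)$ with probability $n^{-2}$ and $W=\frac12$ otherwise. Then $\theta_0=0$, $\Sigma=1$, $\bar L_n=\theta^2/2$, and every other condition holds. (For Assumption~4 of AKW, append $n$ to $z$ and use the nonrandom Lipschitz constant $n^2+2$.) But $L_n''=\frac12$ with probability tending to one, so for Lasso with $\Lambda=\{1\}$ we get $\hat\theta_n^*\to_d2\hat\theta^*$.}

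\section{Main result and intermediate lemmas}
\label{sec:main}

\begin{theorem}[Theorem 1 of AKW]
\label{thm:main}
Under Assumptions~\ref{as:sequence}--\ref{as:regular}, $\hat\theta_n^*\to_d\hat\theta^*$ and
\[
\bar L_n(\hat\theta_n^*,\theta_0)\to_d\tfrac12\|\hat\theta^*-\theta_0\|^2.
\]
\end{theorem}

Since $\bar L_n\ge0$, convergence of truncated risk follows at once.

\begin{corollary}
For every $c>0$,
\[
E\big[\min(\bar L_n(\hat\theta_n^*,\theta_0),c)\big]\to E\big[\min(\tfrac12\|\hat\theta^*-\theta_0\|^2,c)\big].
\]
\end{corollary}

\subsection{Outline of proof}

The following sketch ignores remainders, which the appendices bound. Define
\[
s_i=\nabla\ell_i(\theta_0),\qquad \tilde\theta_n=\theta_0-\sum_is_i,\qquad T(\theta)=\theta-\nabla L_n(\theta).
\]

\paragraph{Quadratic approximation}
The vector $\tilde\theta_n=T(\theta_0)$ is asymptotically $N(\theta_0,\Sigma)$. The Hessian of $L_n$ is close to $I$, so $T$ has a small Lipschitz constant and sends bounded sets close to $\tilde\theta_n$.

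\paragraph{Convergence of CV to SURE}
The first-order conditions for $u=\hat\theta_n^\lambda$ and $u_i=\hat\theta_n^{\lambda,-i}$ can be written as
\[
u=P_\lambda\big(T(u)\big),\qquad u_i=P_\lambda\big(T(u_i)+\nabla\ell_i(u_i)\big).
\]
All the arguments of $P_\lambda$ lie in one small ball around $\tilde\theta_n$. On this ball $P_\lambda$ is affine, with slope $D=D_\lambda(\tilde\theta_n)$. Subtracting gives $u_i-u\approx Ds_i$, and so
\[
\CV_n(\lambda)\approx L_n(u)+\sum_is_i^\top Ds_i
\approx L_n(\tilde\theta_n)+\tfrac12\|\tilde\theta_n-P_\lambda(\tilde\theta_n)\|^2+\trace(D\Sigma).
\]
Up to a term that does not involve $\lambda$, this is $\SURE(\lambda,\tilde\theta_n)$.

\paragraph{Convergence of tuned estimators}
The pair $(\tilde\theta_n,\lambda_n^*)$ is tight. In any subsequential limit, the second component minimizes SURE at the first. It is therefore enough that all minimizers of SURE give the same estimate.

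\subsection{Intermediate lemmas}

Table~\ref{tab:lemmas} shows what each lemma assumes and which parts of the original proof it stands in for.

\begin{table}[ht]
\centering
\small
\caption{The four lemmas.}
\label{tab:lemmas}
\vspace{4pt}
\begin{tabular}{lll}
\toprule
Result & Assumptions & Used in place of (in AKW)\\
\midrule
Lemma~\ref{lem:prox} (Proximal map) & 3 & Lemmas 1, 8\\
Lemma~\ref{lem:quad} (Quadratic approximation) & 1, 2, 4 & Lemmas 2, 3\\
Lemma~\ref{lem:cv} (CV to SURE) & 1--4, via Lemmas~\ref{lem:prox}, \ref{lem:quad} & Lemma 4\\
Lemma~\ref{lem:ties} (Ties) & 3 & Lemmas 6, 7, 9\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}[Proximal map]
\label{lem:prox}
\leavevmode
\begin{enumerate}
\item[(a)] Each $P_\lambda$ is $1$-Lipschitz, and $P_\lambda(0)=0$. If $f$ is convex and differentiable, then $u$ minimizes $f+\lambda\pi$ if and only if $u=P_\lambda(u-\nabla f(u))$.
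\item[(b)] There is a closed Lebesgue null set $\Gamma\ni0$ such that every $P_\lambda$, $\lambda\in\Lambda$, is affine on every ball disjoint from $\Gamma$. On $\Lambda\times\Gamma^c$, both $P_\lambda(x)$ and $\SURE(\lambda,x)$ are jointly continuous, and
\begin{equation}
\label{eq:suregrad}
\nabla_x\SURE(\lambda,x)=(I-D_\lambda(x))^2x.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{lemma}[Quadratic approximation]
\label{lem:quad}
For $R<\infty$, let
\[
\eta(R)=\sup_{\|\theta\|\le R}\|\nabla^2L_n(\theta)-I\|,\qquad
e_i(R)=\sup_{\|\theta\|\le R}\|\nabla\ell_i(\theta)-s_i\|.
\]
\begin{enumerate}
\item[(a)] $\bar L_n(\theta,\theta_0)\to\frac12\|\theta-\theta_0\|^2$ uniformly on bounded sets.
\item[(b)] For every $R$, $\eta(R)\to_p0$ and $\sum_ie_i(R)^2\to_p0$.
\item[(c)] $\tilde\theta_n\to_d\hat\theta$, $\sum_is_is_i^\top\to_p\Sigma$, and $\max_i\|s_i\|\to_p0$.
\item[(d)] With probability tending to one, $L_n,L_n^{-1},\dots,L_n^{-n}$ are all strictly convex.
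\end{enumerate}
\end{lemma}

\begin{lemma}[CV to SURE]
\label{lem:cv}
With $c_n=L_n(\tilde\theta_n)+\frac12\trace(\Sigma)$,
\[
\sup_{\lambda\in\Lambda}\|\hat\theta_n^\lambda-P_\lambda(\tilde\theta_n)\|\to_p0,\qquad
\sup_{\lambda\in\Lambda}|\CV_n(\lambda)-c_n-\SURE(\lambda,\tilde\theta_n)|\to_p0.
\]
\end{lemma}

\begin{lemma}[Ties]
\label{lem:ties}
For Lebesgue almost every $x$, the vector $P_\lambda(x)$ is the same for all $\lambda$ that minimize $\SURE(\lambda,x)$ over $\Lambda$.
\end{lemma}

\paragraph{Discussion of assumptions}
The conditions on the loss enter only through Lemma~\ref{lem:quad}. Parts (a)--(c) of that lemma use just the convexity of $L_n$ and the derivative bounds on fixed balls. Strong convexity and the global bound $B_i$ serve only to prove part~(d). When (d) is known for other reasons, the theorem therefore holds under local derivative bounds alone. This is useful for logistic regression. Its loss is not strongly convex on all of $\R^p$, but it is strictly convex whenever the design has full column rank.

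\section{Conclusion}
\label{sec:conclusion}

The equivalence between CV and SURE comes from the fact that deleting an observation moves the argument of a proximal map by approximately that observation's score. The Jacobian of the map converts this movement into the trace term of SURE. Ridge and Lasso have to be distinguished only twice: to check that the map is locally affine, and to check that tied minimizers give the same estimate.

Like the original theorem, our argument is restricted to a fixed dimension and, for Lasso, to a finite grid. If the Lasso weight ranged over $[0,\infty)$, every $x\ne0$ would be a kink of some $P_\lambda$, and no ball would serve all weights at once. That case requires a different argument.

\appendix

\section{Proofs: Proximal map and quadratic approximation}
\label{app:prelim}

Besides elementary convex analysis and probability, the appendices use five textbook theorems. For the first three, see Chapter~2 of \citet{vdv}.
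\begin{itemize}
\item \emph{Lyapunov:} sums of independent centered vectors with total variance $\Sigma$ converge in distribution to $N(0,\Sigma)$ if the sum of their fourth moments tends to zero.
\item \emph{Prokhorov:} a tight sequence of random vectors has a subsequence that converges in distribution.
\item \emph{Continuous mapping:} if $W_n\to_dW$ and $f$ is almost surely continuous at $W$, then $f(W_n)\to_df(W)$.
\item \emph{Brouwer:} a continuous map of a closed ball in $\R^p$ into itself has a fixed point.
\item \emph{Rademacher:} a locally Lipschitz function on an open subset of $\R^p$ is differentiable almost everywhere.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:prox} (Proximal map)}

\paragraph{Part (a)}
The case $\lambda=\infty$ is trivial. For $\lambda<\infty$, we have $u=P_\lambda(x)$ if and only if $x-u\in\lambda\partial\pi(u)$. Hence $P_\lambda(0)=0$, and both conditions in the claimed equivalence say that $-\nabla f(u)\in\lambda\partial\pi(u)$. If $u=P_\lambda(x)$ and $u'=P_\lambda(x')$, monotonicity of $\partial\pi$ gives $\langle(x-u)-(x'-u'),u-u'\rangle\ge0$, so that $\|u-u'\|\le\|x-x'\|$.

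\paragraph{Part (b), Ridge}
Here $P_\lambda(x)=D_\lambda x$, where $D_\lambda=(I+\lambda A^{-1})^{-1}$ and $D_\infty=0$. This matrix is symmetric and continuous in $\lambda\in[0,\infty]$. All claims follow with $\Gamma=\{0\}$.

\paragraph{Part (b), Lasso}
For $J\subset\{1,\dots,p\}$, let $A_J$ consist of the columns of $A$ indexed by $J$, and let $\Pi_J$ be the orthogonal projection onto their span. Suppose that $h=A^{-1}P_\lambda(x)$ has support $J$ and signs $\sigma\in\{\pm1\}^J$. The first-order condition for $h_J$ is $A_J^\top(A_Jh_J-x)+\lambda\sigma=0$, and so
\begin{equation}
\label{eq:lasso}
P_\lambda(x)=\Pi_Jx-\lambda A_J(A_J^\top A_J)^{-1}\sigma,
\end{equation}
read as $0$ if $J$ is empty. As $(\lambda,J,\sigma)$ varies, the right side runs through finitely many affine maps. Let $\Gamma$ be the set of points where two distinct such maps agree, or where two distinct projections $\Pi_J$ agree. It is a finite union of proper affine subspaces, and it contains $0$.

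On a ball disjoint from $\Gamma$, the continuous function $P_\lambda$ coincides at each point with exactly one of these affine maps. This partitions the ball into finitely many relatively closed sets. The ball is connected, so \eqref{eq:lasso} holds throughout it with a single $(J,\sigma)$, and $D_\lambda=\Pi_J$ there. Joint continuity follows because $\Lambda$ is finite. Finally, $(I-\Pi_J)P_\lambda(x)=0$, which gives
\[
\nabla_x\SURE(\lambda,x)=(I-\Pi_J)(x-P_\lambda(x))=(I-\Pi_J)x=(I-\Pi_J)^2x.\eqno\qed
\]

\subsection{Proof of Lemma~\ref{lem:quad} (Quadratic approximation)}

\paragraph{A law of large numbers}
For each $n$, let $\xi_1,\dots,\xi_n$ be independent random vectors of a fixed dimension, and put $Q_n=\sum_i\|\xi_i\|^2$. Then
\begin{equation}
\label{eq:lln}
Q_n\to_p0\ \text{ and }\ E[Q_n]=O(1)\qquad\Longrightarrow\qquad\sum_i(\xi_i-E\xi_i)\to_p0.
\end{equation}
Indeed, the usual symmetrization with independent copies $\xi_i'$ and random signs $\epsilon_i$ gives
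\[
E\Big\|\sum_i(\xi_i-E\xi_i)\Big\|\le E\Big\|\sum_i\epsilon_i(\xi_i-\xi_i')\Big\|\le2E\Big\|\sum_i\epsilon_i\xi_i\Big\|\le2E\sqrt{Q_n}.
\]
The right side vanishes because $\sqrt{Q_n}\to_p0$ and $\sqrt{Q_n}$ is bounded in $L^2$. By equivalence of norms, \eqref{eq:lln} also holds for matrices and tensors.

Let $H_i=\nabla^2\ell_i(\theta_0)$ and $G_i=\nabla^3\ell_i(\theta_0)$. Items 2 and 3 of Assumption~\ref{as:regular} give
\[
\sum_iE\|s_i\|^4\le\frac Mn,\qquad\sum_i\|H_i\|^2=O_p(1/n),\qquad\|H_i\|\le\frac{B_i}{\sqrt n},\qquad\|G_i\|\le\frac{C_i}n.
\]
Thus \eqref{eq:lln} applies to each of the arrays $s_is_i^\top$, $H_i$ and $G_i$.

\paragraph{Parts (a) and (b)}
By item 4, $\sum_i\sup_\theta\|\nabla^4\ell_i(\theta)\|$ has expectation $O(1/n)$. Taylor's theorem therefore gives, uniformly for $v$ in bounded sets,
\begin{align}
\bar L_n(\theta_0+v,\theta_0)&=nE[s_1]^\top v+\tfrac n2E[H_1][v,v]+\tfrac n6E[G_1][v,v,v]+O(\|v\|^4/n),\label{eq:taylor1}\\
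\nabla^2L_n(\theta_0+v)&=\sum_iH_i+\sum_iG_i[v]+O_p(1/n).\label{eq:taylor2}
\end{align}
The left side of \eqref{eq:taylor1} is minimized at $v=0$, so $E[s_1]=0$. By Assumption~\ref{as:normal}, the cubic polynomials in \eqref{eq:taylor1} converge pointwise to $\bar L(\theta_0+v,\theta_0)$. Hence their coefficients converge: $nE[H_1]\to I$ by the normalization, and $nE[G_1]\to G$ for some symmetric tensor $G$.

By \eqref{eq:lln} and \eqref{eq:taylor2}, $\nabla^2L_n(\theta_0+v)\to_pI+G[v]$ uniformly on bounded sets. Since $L_n$ is convex with probability tending to one, $I+tG[v]$ is positive semidefinite for all $v$ and all real $t$. This forces $G=0$, which proves (a) and $\eta(R)\to_p0$. Moreover, item 3 gives $e_i(R)\le\rho\|H_i\|+\rho^2C_i/n$ with $\rho=R+\|\theta_0\|$. So $\sum_ie_i(R)^2=O_p(1/n)$.

\paragraph{Part (c)}
The $s_i$ are centered, with total variance $\Sigma$ and $\sum_iE\|s_i\|^4\to0$. The three claims follow, in order, from Lyapunov's theorem, \eqref{eq:lln} and Markov's inequality.

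\paragraph{Part (d)}
Let $F$ be the event that $L_n$ is not $\mu$-strongly convex, and $F_i$ the event that $L_n^{-i}$ is not $(\mu/2)$-strongly convex. The event $O_i=\{B_i>\mu\sqrt n/2\}$ has probability at most $4M/(\mu^2n)$. Since $\|\nabla^2\ell_i\|\le B_i/\sqrt n$ everywhere, $F_i\subset F\cup O_i$. In particular $\Pr(F_1)\to0$. The events $F_i$ and $O_i$ depend on different observations and are thus independent. Therefore
\[
\Pr\Big(F\cup\bigcup_iF_i\Big)\le\Pr(F)+\sum_i\Pr(F_i\cap O_i)\le\Pr(F)+\frac{4M}{\mu^2}\Pr(F_1)\to0.\eqno\qed
\]

\section{Proof of Lemma~\ref{lem:cv} (CV to SURE)}
\label{app:cv}

\subsubsection*{Step 0 (A good event)}
Lemma~\ref{lem:quad}(b) holds for every fixed radius. We can therefore let $R=R_n\ge\|\theta_0\|$ tend to infinity so slowly that $\eta=\eta(R_n)$ and $e_i=e_i(R_n)$ satisfy
\[
R^2\eta\to_p0,\qquad\sum_ie_i^2\to_p0.
\]
Put $a_i=\|s_i\|+e_i$ and $\delta=2R\eta+\max_ia_i$. By Lemma~\ref{lem:quad}(c), $\sum_ia_i^2=O_p(1)$ and $\delta\to_p0$. Define the balls
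\[
K=\{\theta:\|\theta\|\le R\},\qquad U=\{x:\|x-\tilde\theta_n\|\le\delta\}.
\]
The sequence $\tilde\theta_n$ is tight, and $\dist(\tilde\theta_n,\Gamma)\to_d\dist(\hat\theta,\Gamma)$. This limit is almost surely positive, because $\Gamma$ is a closed null set and $\hat\theta$ has a density. Hence, with probability tending to one,
\[
U\subset K\setminus\Gamma,\qquad\eta\le\tfrac12,\qquad L_n\text{ and all }L_n^{-i}\text{ are strictly convex}.
\]
We work on this event and fix $\lambda\in\Lambda$. None of the bounds below depends on $\lambda$.

\subsubsection*{Step 1 (Fixed points)}
The map $T(\theta)=\theta-\nabla L_n(\theta)$ is $\eta$-Lipschitz on $K$, and $T(\theta_0)=\tilde\theta_n$. Thus
\begin{equation}
\label{eq:T}
\|T(\theta)-\tilde\theta_n\|\le2R\eta\qquad\text{for }\theta\in K.
\end{equation}
Let $T_i(\theta)=\theta-\nabla L_n^{-i}(\theta)=T(\theta)+\nabla\ell_i(\theta)$. Since $\|\nabla\ell_i\|\le a_i$ on $K$, the maps $T$ and $T_i$ send $K$ into $U$. Since $\|P_\lambda(x)\|\le\|x\|$, the continuous maps $P_\lambda\circ T$ and $P_\lambda\circ T_i$ send $K$ into itself. By Brouwer's theorem they have fixed points $u,u_i\in K$. Lemma~\ref{lem:prox}(a) and strict convexity identify these as $u=\hat\theta_n^\lambda$ and $u_i=\hat\theta_n^{\lambda,-i}$.\footnote{As unique fixed points of jointly continuous maps on a compact set, they are continuous in $\lambda$. So $\CV_n$ attains its minimum on $\Lambda$.} By \eqref{eq:T},
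\begin{equation}
\label{eq:fit}
\|u-P_\lambda(\tilde\theta_n)\|=\|P_\lambda(T(u))-P_\lambda(\tilde\theta_n)\|\le2R\eta.
\end{equation}
This proves the first claim.

\subsubsection*{Step 2 (Deleting an observation)}
On $U$ the map $P_\lambda$ is affine, with slope $D=D_\lambda(\tilde\theta_n)$ and $\|D\|\le1$. Subtracting the two fixed-point equations gives the identity
\[
u_i-u=D\big(T_i(u_i)-T(u)\big)=D(s_i+r_i),
\]
where $r_i=[T(u_i)-T(u)]+[\nabla\ell_i(u_i)-s_i]$. We have $\|r_i\|\le\eta\|u_i-u\|+e_i$. Since $\eta\le\frac12$, it follows that
\[
\|u_i-u\|\le2a_i,\qquad\|r_i\|\le2\eta a_i+e_i.
\]
By the mean value theorem, $\ell_i(u_i)-\ell_i(u)$ is within $e_i\|u_i-u\|$ of $s_i^\top(u_i-u)$. Hence
\[
|\ell_i(u_i)-\ell_i(u)-s_i^\top Ds_i|\le2e_ia_i+\|s_i\|\|r_i\|\le3e_ia_i+2\eta a_i^2.
\]
Summing over $i$ and using $\sum_is_i^\top Ds_i=\trace(D\sum_is_is_i^\top)$, we obtain
\begin{equation}
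\label{eq:cv}
|\CV_n(\lambda)-L_n(u)-\trace(D\Sigma)|\le3\sum_ie_ia_i+2\eta\sum_ia_i^2+p\,\Big\|\sum_is_is_i^\top-\Sigma\Big\|.
\end{equation}
The right side is $o_p(1)$ by Step 0, the Cauchy--Schwarz inequality and Lemma~\ref{lem:quad}(c).

\subsubsection*{Step 3 (In-sample loss)}
Let $q(\theta)=\frac12\|\theta-\tilde\theta_n\|^2$, which is $2R$-Lipschitz on $K$. The gradient of $L_n-q$ is $\tilde\theta_n-T$, so \eqref{eq:T} gives $|L_n(u)-L_n(\tilde\theta_n)-q(u)|\le4R^2\eta$. By \eqref{eq:fit}, $|q(u)-q(P_\lambda(\tilde\theta_n))|\le4R^2\eta$. Together,
\[
\big|L_n(u)-L_n(\tilde\theta_n)-\tfrac12\|\tilde\theta_n-P_\lambda(\tilde\theta_n)\|^2\big|\le8R^2\eta=o_p(1).
\]
Adding this to \eqref{eq:cv} proves the second claim.\hfill$\qed$

\section{Proof of Lemma~\ref{lem:ties} (Ties)}
\label{app:ties}

Let $V(x)=\min_{\lambda\in\Lambda}\SURE(\lambda,x)$. By \eqref{eq:suregrad} and $\|D_\lambda\|\le1$, the functions $\SURE(\lambda,\cdot)$ are locally Lipschitz on $\Gamma^c$, uniformly in $\lambda$. Hence so is $V$. By Rademacher's theorem, $V$ is differentiable at almost every $x\in\Gamma^c$. Fix such an $x$.

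If $\lambda$ minimizes SURE at $x$, then $\SURE(\lambda,\cdot)-V$ is nonnegative and vanishes at $x$, so its gradient vanishes there. Any two minimizers $\lambda,\lambda'$ therefore satisfy
\begin{equation}
\label{eq:envelope}
(I-D_\lambda(x))^2x=\nabla V(x)=(I-D_{\lambda'}(x))^2x.
\end{equation}

\paragraph{Ridge}
Since $x\ne0$, it has a nonzero component along some eigenvector of $A$, with eigenvalue $\alpha>0$. The matrix $(I-D_\lambda)^2$ multiplies this component by $(\lambda/(\lambda+\alpha))^2$, read as $1$ at $\lambda=\infty$. This factor is strictly increasing on $[0,\infty]$, so \eqref{eq:envelope} gives $\lambda=\lambda'$.

\paragraph{Lasso}
Here $D_\lambda(x)=\Pi_J$ and $D_{\lambda'}(x)=\Pi_{J'}$ for some $J,J'$, and \eqref{eq:envelope} says that $\Pi_Jx=\Pi_{J'}x$. Since $x\notin\Gamma$, the two projections are equal. The two values of SURE are equal and have the same trace term, so
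\[
\|x-P_\lambda(x)\|=\|x-P_{\lambda'}(x)\|.
\]
Label the minimizers so that $\pi(P_{\lambda'}(x))\le\pi(P_\lambda(x))$. Then $P_{\lambda'}(x)$ does at least as well as $P_\lambda(x)$ in the strictly convex problem that defines $P_\lambda(x)$. Hence $P_{\lambda'}(x)=P_\lambda(x)$.\hfill$\qed$

\section{Convergence of risk}
\label{app:risk}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $t(x)$ for the common value in Lemma~\ref{lem:ties}, so that $\hat\theta^*=t(\hat\theta)$ almost surely. Since $\lambda_n^*$ minimizes $\CV_n$, Lemma~\ref{lem:cv} gives
\begin{equation}
\label{eq:nearmin}
\SURE(\lambda_n^*,\tilde\theta_n)-V(\tilde\theta_n)\to_p0,\qquad
\hat\theta_n^*-P_{\lambda_n^*}(\tilde\theta_n)\to_p0.
\end{equation}
The pair $(\lambda_n^*,\tilde\theta_n)$ is tight, because $\Lambda$ is compact. By Prokhorov's theorem, every subsequence has a further subsequence along which the pair converges in distribution to some $(\bar\lambda,X)$, where $X\sim N(\theta_0,\Sigma)$.

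The maps $(\lambda,x)\mapsto\SURE(\lambda,x)-V(x)$ and $(\lambda,x)\mapsto P_\lambda(x)$ are continuous on $\Lambda\times\Gamma^c$, and $X\notin\Gamma$ almost surely. By the continuous mapping theorem and the first part of \eqref{eq:nearmin}, $\SURE(\bar\lambda,X)=V(X)$ almost surely. Lemma~\ref{lem:ties} then gives $P_{\bar\lambda}(X)=t(X)$ almost surely. By the second part of \eqref{eq:nearmin}, $\hat\theta_n^*\to_dt(X)$ along the further subsequence. The law of $t(X)$ is that of $\hat\theta^*$, whichever subsequence we started from. Hence $\hat\theta_n^*\to_d\hat\theta^*$.

In particular $\hat\theta_n^*$ is tight, and Lemma~\ref{lem:quad}(a) yields
\[
\bar L_n(\hat\theta_n^*,\theta_0)=\tfrac12\|\hat\theta_n^*-\theta_0\|^2+o_p(1)\to_d\tfrac12\|\hat\theta^*-\theta_0\|^2.\qedhere
\]
\end{proof}

\end{document}
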